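\documentclass{scrartcl}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\underline{Proof:}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\agentSet}{\mathcal{N}}
\newcommand{\projSet}{\mathcal{P}}
\newcommand{\profile}{\boldsymbol{A}}
\newcommand{\share}{\mathit{share}}
\newcommand{\complexP}{\ensuremath{\mathtt{P}}}
\newcommand{\complexNP}{\ensuremath{\mathtt{NP}}}
\newcommand{\mes}{MES$_{\share}$}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{Local Extended Justified Share Is NP-Hard to Achieve, Even with Two Project Costs}
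\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Local extended justified share (Local-EJS) is a fairness axiom for participatory budgeting based on the resources spent on each voter. Maly, Rey, Endriss and Lackner showed that it can be achieved in polynomial time when all projects cost the same, and asked whether this is possible in general. We prove that the problem is strongly \complexNP-hard, already on instances with two distinct costs. Under the Exponential Time Hypothesis (ETH), no polynomial-time rule exists even when every project costs~1 or~4. We also determine, up to a factor of four, how far the axiom must be relaxed. With costs in $\{1,\dots,K\}$, the Method of Equal Shares provides extended justified share up to any $K$ projects, while under ETH no polynomial-time rule provides it up to any $\lfloor K/4\rfloor$ projects.
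\end{abstract}

\section{Introduction}

In participatory budgeting (PB), voters decide which public projects to fund from a limited budget. One way of judging the outcome is to ask how much money was spent on each of them. The \emph{share} of a voter \citep{LMR21} measures this by splitting the cost of each funded project evenly between those who approve of it. \citet{MREL23} built a family of fairness axioms on this measure. Among them is \emph{extended justified share} (EJS), the counterpart of extended justified representation (EJR) \citep{ABCEFW17}. If a group agrees on some projects and can pay for them from its part of the budget, then EJS asks that one member obtain at least the share those projects would give her.

Maly et al.\ proved that EJS can always be met, but that meeting it is weakly \complexNP-hard. They therefore studied two relaxations, each of which forgives one missing project. Under EJS-1, the shortfall must be covered by \emph{some} project. Under Local-EJS, it must be covered by \emph{each} of the group's unfunded projects. Their version of the Method of Equal Shares, \mes, runs in polynomial time and always satisfies EJS-1. It satisfies Local-EJS when all costs are equal, but not in general. They left open whether any polynomial-time rule satisfies Local-EJS, and it is the only axiom in their taxonomy whose status is unresolved.

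We answer this question in the negative, unless $\complexP=\complexNP$. To measure how far the axiom is from being tractable, we consider \emph{$r$-Local-EJS}, where the shortfall must be covered by any $r$ of the group's unfunded projects. The cases $r=0$ and $r=1$ are EJS and Local-EJS. Our results are as follows.
\begin{itemize}
\item Achieving Local-EJS is strongly \complexNP-hard on instances with two distinct costs, the larger of which depends on the instance. This remains true for $r=\lceil m^{1-\varepsilon}\rceil$, where $m$ is the number of projects and $\varepsilon\in(0,1)$ is fixed. Achieving EJS is \complexNP-hard even with unit costs (Theorem~\ref{thm:np}).
\item Under the Exponential Time Hypothesis (ETH), no polynomial-time rule satisfies Local-EJS even when all costs are 1 or~4. The same holds for $r$-Local-EJS and any two fixed costs whose ratio is at least $4r$ (Theorem~\ref{thm:constant}).
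\item \mes{} satisfies $r$-Local-EJS whenever the ratio of the largest to the smallest cost is at most $r$ (Theorem~\ref{thm:mes}). Under ETH, this guarantee is therefore optimal among polynomial-time rules up to a factor of four (Corollary~\ref{cor:tight}).
\end{itemize}
The first two results strengthen the hardness theorem of Maly et al., as they concern a weaker axiom and do not rely on large numbers. The third extends their unit-cost theorem.

The closest positive result is due to \citet{BFLMP23}. They achieve EJR up to any project (EJR-x) in polynomial time for additive satisfaction functions under which dearer projects give weakly more satisfaction, but weakly less per unit of cost. The share is additive but lies outside this class. Since EJR-x for the share implies Local-EJS, our results show that no polynomial-time rule extends their guarantee to all additive satisfaction functions, unless $\complexP=\complexNP$. By contrast, if the most valuable missing project may be forgiven, then EJR \citep{PPS21} and even full justified representation \citep{NT26} are tractable for all additive utilities.

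The closest negative results concern exact axioms. \citet{BRT26} proved that achieving full justified representation is strongly \complexNP-hard, and gave a reduction to EJR from a promise version of the biclique problem. \citet{BDKU26} proved that achieving EJR is strongly \complexNP-hard with unit costs and two externally given project weights. Neither hardness result allows a project to be forgiven. Moreover, in both the utilities can be chosen freely, whereas shares are determined by the costs and ballots.

Our proofs start from the observation that forgiving a cheap and very popular project costs a group almost no share. In effect, the group only has to leave a small part of its money unspent. We make this precise in a general reduction. When the unspent amounts add up to less than the price of one expensive project, a construction in the style of \citet{BRT26} completes the argument. With constant costs this fails, because the unspent money pays for many extra projects. The main new ingredient deals with this case. It is a family of groups of different sizes, whose rounding losses use up the spare money whenever a rule tries to settle a large claim by funding only part of it.

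\paragraph{Roadmap.} Section~\ref{sec:model} fixes the notation. Section~\ref{sec:relax} defines $r$-Local-EJS and proves the guarantee for \mes. Section~\ref{sec:transfer} presents the general reduction, which Section~\ref{sec:hardness} uses to derive both lower bounds. The proof of one auxiliary result on graphs is given in the appendix.

\section{The Model}
\label{sec:model}

We use the model of \citet{MREL23}. An \emph{instance} $I=\langle\projSet,c,b\rangle$ has a set $\projSet$ of $m$ projects, a positive integer cost $c(p)$ for each project, and a positive integer budget~$b$. Costs extend additively to sets. A \emph{budget allocation} is a set $\pi\subseteq\projSet$ with $c(\pi)\le b$. We denote the largest and smallest project costs by $c_{\max}$ and $c_{\min}$.

There is a set $\agentSet$ of $n$ agents. A \emph{profile} $\profile$ lists the set $A_i\subseteq\projSet$ approved by each agent~$i$. We write $n_p$ for the number of supporters of $p$, and assume $n_p\ge1$. A \emph{rule} maps each instance and profile to a budget allocation. It satisfies an axiom on a class of instances if its output does so for every instance in the class and every profile.

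\begin{definition}[Share]
The share that agent $i$ obtains from $P\subseteq\projSet$ is
\[\share(P,i)=\sum_{p\in P\cap A_i}\frac{c(p)}{n_p}.\]
\end{definition}

\begin{definition}[Cohesive groups]
A non-empty group $N\subseteq\agentSet$ is $P$-cohesive if all its members approve of all projects in $P$, and $c(P)\le |N|\cdot b/n$.
\end{definition}

\noindent
The following rule is the Method of Equal Shares \citep{PS20,PPS21} with the share in place of utility.

\begin{definition}[\mes]
Each agent $i$ starts with a balance $x_i=b/n$. An unselected project $p$ is $\alpha$-affordable, for $\alpha\ge0$, if
\[\sum_{i\in\agentSet}\min\{x_i,\ \alpha\cdot\share(\{p\},i)\}=c(p).\]
In each round, the rule selects a project that is $\alpha$-affordable for the least possible $\alpha$, and each agent pays her term of this sum out of her balance. The rule stops in the first round in which no project is affordable for any~$\alpha$.
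\end{definition}

\noindent
We call achieving an axiom \emph{\complexNP-hard} if a polynomial-time rule satisfying it would imply $\complexP=\complexNP$. We add \emph{strongly} if this holds with costs and budget written in unary. ETH \citep{IP01} asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies $\complexP\ne\complexNP$.

\section{Justified Share up to Several Projects}
\label{sec:relax}

We begin by placing EJS and Local-EJS on a common scale. Relaxations up to any fixed number of projects have been used for other axioms, for instance by \citet{BBU26}.

\begin{definition}[$r$-Local-EJS]
\label{def:local}
Let $r\ge0$ be an integer. A budget allocation $\pi$ satisfies $r$-Local-EJS if, for every $P\subseteq\projSet$, every $P$-cohesive group $N$ contains an agent $i$ such that
\[\share(\pi\cup R,i)\ge\share(P,i)\qquad\text{for all }R\subseteq P\setminus\pi\text{ with }|R|=r.\]
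\end{definition}

\noindent
As $R$ is contained in $P$ and disjoint from $\pi$, the inequality is equivalent to
\begin{equation}
\label{eq:cancel}
\share(\pi,i)\ge\share(P\setminus R,i).
\end{equation}
The right-hand side is the same for all members of $N$. A member with the largest share from $\pi$ is thus the best witness for every $R$, so it makes no difference whether $i$ may depend on~$R$. In particular, 1-Local-EJS is Local-EJS \citep[Proposition~9]{MREL23}, and 0-Local-EJS is EJS. The axiom becomes weaker as $r$ grows. Since an EJS allocation always exists \citep[Proposition~5]{MREL23}, the only obstacle to satisfying it is computational.

\begin{example}
\label{ex:filler}
Let $n=100$ and $b=500$. Project $p$ costs 4 and is approved by agent~1 alone. Project $q$ costs 1 and is approved by everyone. Then $\{1\}$ is $\{p,q\}$-cohesive, and these projects would give agent~1 a share of $4.01$. Suppose that neither is funded. If we may forgive $p$, a share of $0.01$ is enough to answer her claim. Local-EJS requires a share of~$4$.
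\end{example}

\noindent
The next theorem shows that \mes{} succeeds once the forgiven projects are together at least as expensive as any single project. For unit costs it is Theorem~10 of \citet{MREL23}. The proof adapts their comparison of payments, which goes back to \citet{PPS21}.

\begin{theorem}
\label{thm:mes}
\mes{} satisfies $r$-Local-EJS on all instances with $c_{\max}\le r\cdot c_{\min}$.
\end{theorem}

\begin{proof}
Let $\pi$ be the output, let $N$ be $P$-cohesive, and let $R\subseteq P\setminus\pi$ have size~$r$. Put $Q=P\setminus R$. By~\eqref{eq:cancel}, it suffices to find $i\in N$ with $\share(\pi,i)\ge\share(Q,i)$, so we may assume $Q\not\subseteq\pi$. Since $c(R)\ge c_{\max}$, we have
\begin{equation}
\label{eq:reserve}
c(Q)+c_{\max}\le |N|\cdot b/n.
\end{equation}

Call a round \emph{early} if every member of $N$ enters it with a balance of at least $c_{\max}/|N|$. The early rounds form an initial segment of the run, which is non-empty by~\eqref{eq:reserve}. In an early round, every unselected $p\in Q$ is $\alpha$-affordable for some $\alpha\le n_p/|N|$. Indeed, at $\alpha=n_p/|N|$ the members of $N$ alone offer $c(p)$, and the total offer is continuous in~$\alpha$. In particular, the rule does not stop in an early round.

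Let $\pi'$ be the set of projects selected in early rounds. After the last of these rounds, some $i\in N$ has a balance below $c_{\max}/|N|$. By~\eqref{eq:reserve}, she has paid more than $c(Q)/|N|$ for~$\pi'$. Let $n^*=\min\{n_p\mid p\in Q\setminus\pi'\}$. The bound on affordability shows that she paid at most $c(p)/|N|$ for each $p\in\pi'\cap Q$, and at most $(n^*/|N|)\cdot\share(\{p\},i)$ for each $p\in\pi'\setminus Q$. Hence
\[c(Q)<c(\pi'\cap Q)+n^*\cdot\share(\pi'\setminus Q,i),\]
and so
\[\share(\pi'\setminus Q,i)>\frac{c(Q\setminus\pi')}{n^*}\ge\share(Q\setminus\pi',i).\]
Adding $\share(\pi'\cap Q,i)$ to both sides gives $\share(\pi',i)>\share(Q,i)$. As $\pi'\subseteq\pi$, we are done.
\end{proof}

\section{From Weights to Shares}
\label{sec:transfer}

Shares are awkward to control in a reduction. To lower the share that a project provides we must add supporters, and these bring money of their own. We deal with this once and for all, by passing to elections in which the weights can be chosen directly.

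\begin{definition}[Weighted election]
A weighted election consists of a non-empty set $V$ of voters, a non-empty set $C$ of items, a ballot $B_i\subseteq C$ for each voter, a positive integer $d(p)$ for each item, and a rational endowment $\beta>0$. The weight of item $p$ is $w(p)=1/d(p)$. Weights extend additively to sets, and $u_i(W)=w(W\cap B_i)$. A committee is a set of at most $k=\lfloor\beta|V|\rfloor$ items.
\end{definition}

\noindent
One should think of each item as costing~1 and each voter as owning~$\beta$. Groups may make demands only if they have an amount $\sigma$ to spare.

\begin{definition}[Fairness with slack]
Let $\sigma\ge0$ and let $E$ be a positive integer. A $\sigma$-claim is a pair $(N,Q)$ with $\emptyset\ne N\subseteq V$, $Q\subseteq\bigcap_{i\in N}B_i$ and $|Q|+\sigma\le\beta|N|$. A committee $W$ is $(\sigma,E)$-fair if every $\sigma$-claim $(N,Q)$ has a voter $i\in N$ with $u_i(W)>w(Q)-1/E$.
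\end{definition}

\begin{proposition}
\label{prop:transfer}
Consider a weighted election, parameters $\sigma$ and $E$, and integers $r\ge0$ and $1\le a\le a'$ with $ra\le\sigma a'$. We can construct a PB instance and a profile with the following properties.
\begin{enumerate}
\item All costs lie in $\{a,a'\}$, and $b=a'\beta n$.
\item There are $L\cdot(|C|+a'(k+1)+r)$ projects, where $L$ depends only on the election and on~$E$.
\item From any budget allocation satisfying $r$-Local-EJS, we can extract a $(\sigma,E)$-fair committee.
\end{enumerate}
The construction and the extraction take time polynomial in $|V|$, $|C|$, $\max_p d(p)$, $E$, $a'$, $r$, and the numerator and denominator of~$\beta$.
\end{proposition}

\begin{proof}
Write $v=|V|$ and $\beta=f/g$ with positive integers $f,g$. Set
\[D=gv\cdot\max\Bigl\{(k+1)E,\ \max_{p\in C}d(p)\Bigr\}\qquad\text{and}\qquad L=2fD.\]
The agents are $L$ disjoint copies of $V$, together with $D$ \emph{auxiliary} agents who serve all copies. Thus $n=Lv+D$. We set $b=a'\beta n$, which is an integer because $g$ divides $D$ and~$L$. Each copy has its own projects, of two kinds.
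\begin{itemize}
\item For each $p\in C$ there is a \emph{main} project of cost $a'$. It is approved by the voters of this copy who approve of $p$, and by as many auxiliary agents as are needed to bring the number of supporters to exactly $v\,d(p)$. This is possible since $v\le v\,d(p)\le D$.
\item There are $a'(k+1)+r$ \emph{filler} projects of cost $a$. They are approved by all voters of this copy and by all auxiliary agents.
\end{itemize}
The fillers play the role of $q$ in Example~\ref{ex:filler}. The first two properties and the bound on the construction time are immediate.

Let $\pi$ be a budget allocation satisfying $r$-Local-EJS, and choose a copy on whose projects $\pi$ spends the least. Since $\beta v\le k+1-1/g$, the amount spent there is at most
\[\frac bL=a'\Bigl(\beta v+\frac1{2g}\Bigr)<a'(k+1).\]
Identify the voters and main projects of this copy with $V$ and $C$, and let $W=\pi\cap C$. The spending bound has three consequences. First, $|W|\le k$, so $W$ is a committee. Second, fewer than $a'(k+1)$ fillers of this copy are funded, so we can fix a set $R$ of $r$ unfunded ones. Third, the funded fillers give each $i\in V$ a share below $a'(k+1)/D\le a'/(vE)$. Each main project $p$ gives its supporters a share of $(a'/v)\,w(p)$, and voters in $V$ approve of nothing outside their copy. Therefore
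\begin{equation}
\label{eq:upper}
\share(\pi,i)<\frac{a'}{v}\Bigl(u_i(W)+\frac1E\Bigr)\qquad\text{for all }i\in V.
\end{equation}

Now let $(N,Q)$ be a $\sigma$-claim. All members of $N$ approve of all of $Q\cup R$, and
\[c(Q\cup R)=a'|Q|+ra\le a'(|Q|+\sigma)\le a'\beta|N|=|N|\cdot b/n.\]
So $N$ is $(Q\cup R)$-cohesive. By~\eqref{eq:cancel}, some $i\in N$ has $\share(\pi,i)\ge\share(Q,i)=(a'/v)\,w(Q)$. Together with~\eqref{eq:upper}, this yields $u_i(W)>w(Q)-1/E$.
\end{proof}

\noindent
The auxiliary agents create further cohesive groups. We need not analyse them, since they can only restrict the allocations that a rule may return.

\section{Hardness of Justified Share}
\label{sec:hardness}

By Proposition~\ref{prop:transfer}, it is enough to build weighted elections in which every fair committee reveals the answer to a hard problem. The more slack such an election tolerates, the closer together the two costs can be.

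\subsection{Two Project Costs}

We first take the slack to be inversely proportional to the number of voters.

\begin{theorem}
\label{thm:np}
Unless $\complexP=\complexNP$, no polynomial-time rule satisfies any of the following, even if costs and budget are written in unary:
\begin{enumerate}
\item $r$-Local-EJS on instances with two distinct costs, for any fixed $r\ge1$;
\item $\lceil m^{1-\varepsilon}\rceil$-Local-EJS on instances with two distinct costs, for any fixed $\varepsilon\in(0,1)$;
\item EJS on unit-cost instances.
\end{enumerate}
\end{theorem}

\noindent
In the election below, each voter has a private item worth slightly less than a bundle encoding a biclique. This design is due to \citet{BRT26}. Hardness for freely chosen weights and no slack was established by \citet[Theorem~4.6]{BDKU26}. We give a full argument because we need positive slack.

\begin{proof}
We reduce from \textsc{Balanced Biclique}, which is \complexNP-complete \citep[problem GT24]{GJ79}. The input is a bipartite graph with sides $X,Y$ and an integer $\kappa$ with $1\le\kappa\le\min\{|X|,|Y|\}$. The question is whether some $\kappa$ vertices of $X$ have $\kappa$ common neighbours.

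Let $M=\kappa|X|+1$ and $s=\kappa M$. The voters are the vertices of $X$ and $s-\kappa$ \emph{universal} voters, so there are $v=s+|X|-\kappa$ of them. Each voter has one \emph{private} item of weight $1/2$, approved by her alone. Each $y\in Y$ has $M$ \emph{public} items of weight $1/(2s-1)$, approved by the universal voters and the neighbours of~$y$. Set
\[\sigma=\frac1{v+1},\qquad\beta=1+\sigma,\qquad E=4s.\]
Then $k=v$, and
\begin{equation}
\label{eq:half}
\frac{s-1}{2s-1}<\frac12-\frac1E\qquad\text{and}\qquad\frac{s}{2s-1}-\frac1E>\frac12.
\end{equation}

\begin{claim}
\label{claim:biclique}
A $(\sigma,E)$-fair committee $W$ contains a public item if and only if the graph has the required biclique.
\end{claim}

\begin{claimproof}
Suppose the biclique exists. Its vertices in $X$ and the universal voters form a group of size $s$ that agrees on $s$ public items. This is a $\sigma$-claim. By~\eqref{eq:half}, some voter has utility above $1/2$, so $W$ contains a public item.

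Conversely, suppose $W$ contains $z\ge1$ public items. Let $S$ be the set of voters whose private item is not in~$W$. From $|W|\le v$ we get $|S|\ge z$. Every voter has a $\sigma$-claim to her private item, so by~\eqref{eq:half} each member of $S$ approves of at least $s$ public items in~$W$. Hence $|S|\ge z\ge s$, and $S$ contains $\kappa$ vertices of~$X$. Each of these fails to approve of at most $z-s\le v-s<|X|$ public items in~$W$. They therefore agree on at least $s-\kappa|X|>(\kappa-1)M$ public items, and these items belong to at least $\kappa$ vertices of~$Y$.
\end{claimproof}

\noindent
We now apply Proposition~\ref{prop:transfer}. For part~1, take $a=1$ and $a'=r(v+1)$. For part~3, take $r=0$ and $a=a'=1$.

For part~2, again take $a=1$ and $a'=r(v+1)$, but let $r$ depend on the graph. For any $r\ge1$ we have $m\le rq$, where $q=L(|C|+(v+1)^2+1)$ is polynomial in the size of the graph and independent of~$r$. Choose $r=q^{\lceil1/\varepsilon\rceil}$. Then $m\le r^{1+\varepsilon}$, so $\lceil m^{1-\varepsilon}\rceil\le r$. A rule as in part~2 thus returns an $r$-Local-EJS allocation.

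In each case the instance has polynomial size, even in unary. Running the rule and extracting a committee decides \textsc{Balanced Biclique} by Claim~\ref{claim:biclique}.
\end{proof}

\subsection{Constant Project Costs}

The cost ratio in Theorem~\ref{thm:np} grows with the instance. One might hope that a bounded ratio is enough to recover the tractability of the unit-cost setting. Under ETH it is not.

\begin{theorem}
\label{thm:constant}
Assume ETH, and fix positive integers $r,a,a'$ with $a'\ge4ra$. No polynomial-time rule satisfies $r$-Local-EJS on instances with costs in $\{a,a'\}$. In particular, no polynomial-time rule satisfies Local-EJS on instances with costs in $\{1,4\}$, and this holds even when $b=n$.
\end{theorem}

\noindent
We reduce from the following promise problem.

\begin{definition}[\textsc{Gap Common Neighbours}]
The input is a bipartite graph with non-empty sides $X,Y$ and an integer $1\le\kappa\le|Y|$. It is positive if some $\kappa$ vertices of $Y$ have at least $\frac9{10}|X|$ common neighbours. It is negative if every $\kappa$ vertices of $Y$ have fewer than $\frac16|X|$ common neighbours.
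\end{definition}

\begin{lemma}
\label{lem:gap}
Under ETH, no polynomial-time algorithm distinguishes positive from negative inputs of \textsc{Gap Common Neighbours}.
\end{lemma}

\noindent
The lemma follows from a theorem of \citet{Man17} by a standard hashing argument, which we give in the appendix.

We now need slack $1/4$, and here the previous election breaks down. The spare money allows a committee to contain all private items and a few public ones. This lifts voters above the value of the biclique without locating it.

To prevent this, we replace the universal voters by teams of many sizes. A team of order $j$ can claim $j$ private items of weight $1/j$. If public items give it utility $\xi<1$, then only $\lfloor j\xi\rfloor$ of its private items can be dropped, and the fractional part of $j\xi$ is wasted. A rule can choose $\xi$ so as to avoid this waste for one team. The next lemma shows that, unless $\xi$ is very small, it cannot do so for all teams together.

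\begin{lemma}
\label{lem:rounding}
If $\Lambda$ is a positive integer and $\xi$ is a real number with $\Lambda\xi\ge4/5$, then
\[\sum_{j=1}^{\Lambda-1}\lfloor j\xi\rfloor\le\frac{\Lambda^2\xi}{2}-\frac{2\Lambda}{5}.\]
\end{lemma}

\begin{proof}
Write $\Lambda\xi=e+\varphi$ with an integer $e\ge0$ and $0\le\varphi<1$. Then
\[\int_0^{\Lambda\xi}(\tau-\lfloor\tau\rfloor)\,d\tau-\frac25\Lambda\xi
=\frac{e+\varphi^2}{2}-\frac25(e+\varphi)
=\frac e{10}+\frac\varphi2\Bigl(\varphi-\frac45\Bigr).\]
This is non-negative: if $e=0$ then $\varphi\ge4/5$, and if $e\ge1$ then it is at least $\frac1{10}-\frac2{25}$. As $\lfloor\tau\xi\rfloor$ is non-decreasing in $\tau$, we obtain
\[\sum_{j=0}^{\Lambda-1}\lfloor j\xi\rfloor\le\int_0^\Lambda\lfloor\tau\xi\rfloor\,d\tau
=\frac{\Lambda^2\xi}2-\frac1\xi\int_0^{\Lambda\xi}(\tau-\lfloor\tau\rfloor)\,d\tau
\le\frac{\Lambda^2\xi}2-\frac{2\Lambda}5.\qedhere\]
\end{proof}

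\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Take an input of \textsc{Gap Common Neighbours} and set
\[t=2\kappa|X|,\qquad\Lambda=10t,\qquad H=\frac{\Lambda^2}2=50t^2,\qquad J=\sum_{j=1}^{\Lambda-1}j=H-5t.\]
Let $\ell=H+4t$ and $M=\ell/\kappa$. Since $\kappa$ divides $t$, the number $M$ is an integer. Moreover, $M>H/\kappa=100t|X|$.

A \emph{team of order $j$} consists of $4j+1$ voters with identical ballots. It has $j$ \emph{private} items of weight $1/j$, approved by exactly its members. The election contains
\begin{itemize}
\item one \emph{universal} team of each order $j=1,\dots,\Lambda-1$;
\item for each vertex of $X$, $12\kappa$ \emph{vertex} teams of order~1, making $6t$ vertex teams in total;
\item for each $y\in Y$, $M$ \emph{public} items of weight $1/H$, approved by the universal teams and by the vertex teams of the neighbours of~$y$.
\end{itemize}
Set $\beta=\sigma=1/4$ and $E=\Lambda H$. The universal teams contain $4J+10t-1$ voters and the vertex teams contain $30t$. Hence
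\begin{equation}
\label{eq:size}
k=J+10t-1=H+5t-1.
\end{equation}
Let $W$ be any $(\sigma,E)$-fair committee, and let $z$ be the number of public items in~$W$. We show that comparing $z$ with $H$ decides the input.

\begin{claim}
\label{claim:team}
If a team of order $j$ approves of $z'$ public items in $W$, then $W$ contains at least $j-\lfloor jz'/H\rfloor$ of its private items.
\end{claim}

\begin{claimproof}
The team and its private items form a $\sigma$-claim of weight~1. If $W$ contains $j'$ of these items, fairness gives $j'/j+z'/H>1-1/E$. The left-hand side is an integer multiple of $1/(jH)$, and $E\ge jH$, so it is at least~1. Thus $j'\ge j-jz'/H$, and the claim follows because $j'$ is an integer.
\end{claimproof}

\begin{claim}
\label{claim:positive}
If the input is positive, then $z\ge H$.
\end{claim}

\begin{claimproof}
Choose $\kappa$ vertices of $Y$ with at least $\frac9{10}|X|$ common neighbours. Their $\ell$ public items are all approved by the universal teams and by a common set of at least $27t$ voters in vertex teams. Since $t\ge2$ and $\ell=J+9t$, this group has size at least
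\[4J+37t-1\ge4J+36t+1=4\ell+1.\]
It therefore has a $\sigma$-claim of weight $\ell/H=1+4t/H$. No voter has utility above $1+z/H$, so fairness gives $z>4t-H/E$. As $z$ is an integer, $z\ge4t$.

Suppose that $z<H$, and put $\xi=z/H$. By Claim~\ref{claim:team}, $W$ contains the private item of every vertex team, and at least $j-\lfloor j\xi\rfloor$ private items of the universal team of order~$j$. We have $\Lambda\xi\ge10t\cdot4t/(50t^2)=4/5$, so Lemma~\ref{lem:rounding} gives $\sum_{j=1}^{\Lambda-1}\lfloor j\xi\rfloor\le z-4t$. Therefore
\[|W|\ge z+6t+J-(z-4t)=J+10t,\]
which contradicts~\eqref{eq:size}.
\end{claimproof}

\begin{claim}
\label{claim:negative}
If $z\ge H$, then the input is not negative.
\end{claim}

\begin{claimproof}
By~\eqref{eq:size}, $W$ contains fewer than $5t$ private items, and $z-H<5t$. So more than $t$ of the $6t$ vertex teams lack their private item. Let $X'\subseteq X$ be the set of vertices that have such a team. All vertices have equally many teams, so $|X'|>|X|/6$.

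By Claim~\ref{claim:team}, a vertex team without its private item approves of at least $H$ public items in~$W$. Hence, for each $x\in X'$, fewer than $5t$ public items in $W$ belong to non-neighbours of~$x$. The number of public items in $W$ belonging to common neighbours of $X'$ is thus at least
\[H-5t|X|\ge\ell-9t|X|>\ell-M=(\kappa-1)M.\]
It follows that at least $\kappa$ vertices of $Y$ are adjacent to all of~$X'$.
\end{claimproof}

\noindent
Since $ra\le a'/4$, Proposition~\ref{prop:transfer} applies, and all its parameters are polynomial in the size of the graph. A polynomial-time rule satisfying $r$-Local-EJS on costs $\{a,a'\}$ would therefore give us a $(\sigma,E)$-fair committee in polynomial time. By Claims~\ref{claim:positive} and~\ref{claim:negative}, testing whether $z\ge H$ would then separate positive from negative inputs, contrary to Lemma~\ref{lem:gap}. Finally, for $a'=4$ the constructed instance has $b=a'\beta n=n$.
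\end{proof}

\noindent
Together, our bounds determine the order of magnitude of the best tractable relaxation.

\begin{corollary}
\label{cor:tight}
For a positive integer $K$, let $r^*(K)$ be the least $r\ge0$ such that some polynomial-time rule satisfies $r$-Local-EJS on instances with costs in $\{1,\dots,K\}$. Under ETH,
\[K/4<r^*(K)\le K.\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:mes}, as \mes{} runs in polynomial time. Part~3 of Theorem~\ref{thm:np} excludes $r=0$. Theorem~\ref{thm:constant}, with $a=1$ and $a'=K$, excludes $1\le r\le K/4$.
\end{proof}

\section{Conclusion}

We have shown that Local-EJS belongs with EJS in the taxonomy of \citet{MREL23}: it can always be satisfied, but not in polynomial time unless $\complexP=\complexNP$. The difficulty does not come from large numbers, and under ETH it is present with costs 1 and~4. Under the same hypothesis, the number of projects that an efficient rule must be forgiven grows linearly with the cost ratio, and \mes{} is within a factor of four of the best possible guarantee.

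Two questions remain. First, our results do not determine the complexity of Local-EJS when the cost ratio lies strictly between 1 and~4, for example with costs in $\{1,2\}$. Second, the lower bound for constant costs is proved here under ETH rather than $\complexP\ne\complexNP$. The hypothesis enters only through Lemma~\ref{lem:gap}, so any stronger hardness result for \textsc{Gap Common Neighbours} carries over directly.

\appendix

\section{Full Proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}

We use the main result of \citet{Man17}.

\begin{theorem}[Manurangsi]
\label{thm:dks}
There is a constant $\gamma>0$ such that, under ETH, no polynomial-time algorithm can distinguish the following cases, given a graph on $\nu$ vertices and an integer $2\le h\le\nu$:
\begin{itemize}
\item the graph contains a clique on $h$ vertices;
\item every $h$ vertices span at most $\nu^{-1/(\log\log\nu)^\gamma}\binom h2$ edges.
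\end{itemize}
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We reduce from the problem in Theorem~\ref{thm:dks}. Let $\Gamma$ be the given graph. Graphs of bounded size can be handled by brute force, so we may assume that in the second case every $h$ vertices span at most $\binom h2/30000$ edges. Let $Y$ be the edge set of $\Gamma$ and let $\kappa=\binom h2$. We may assume $|Y|\ge\kappa$, as otherwise there is no clique on $h$ vertices.

In the first case, some $\kappa$ edges have exactly $h$ endpoints in total. In the second case, any $\kappa$ edges have more than $120h$ endpoints. To see this, suppose that they lie within a vertex set $Z$ with $|Z|\le120h$. Then $|Z|\ge h$. By averaging over the subsets of $Z$ of size $h$, the number of edges within $Z$ is at most
\[\frac1{30000}\binom{|Z|}2\le\frac{7200h^2}{30000}<\frac{h^2}4\le\kappa,\]
a contradiction.

To define $X$ we use pairwise independent hashing \citep{CW79}. Choose a prime $q$ with $10\nu\le q\le20\nu$, and identify the vertices of $\Gamma$ with distinct elements of the field $\mathbb F_q$. Fix $T\subseteq\mathbb F_q$ of size $\lfloor q/(10h)\rfloor$. Since $q\ge10h$, the density $\theta=|T|/q$ satisfies
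\[\frac1{20h}\le\theta\le\frac1{10h}.\]
Let $X=\mathbb F_q^2$. Say that $(\lambda,\mu)\in X$ \emph{marks} a vertex $\omega$ of $\Gamma$ if $\lambda\omega+\mu\in T$. Join $x\in X$ to $y\in Y$ if $x$ marks neither endpoint of~$y$. This bipartite graph can be built in polynomial time. A uniformly random $x\in X$ marks each vertex of $\Gamma$ with probability $\theta$, and these events are pairwise independent.

In the first case, a random $x$ marks some vertex of the clique with probability at most $h\theta\le1/10$. The $\kappa$ edges of the clique thus have at least $\frac9{10}|X|$ common neighbours, and the input is positive.

In the second case, fix any $\kappa$ edges, and let $F$ be the number of their endpoints marked by a random~$x$. Then $\mathbb E[F]>120h\theta\ge6$, and pairwise independence gives $\operatorname{Var}(F)\le\mathbb E[F]$. By Chebyshev's inequality,
\[\Pr[F=0]\le\frac{\operatorname{Var}(F)}{\mathbb E[F]^2}<\frac16.\]
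These edges therefore have fewer than $|X|/6$ common neighbours, and the input is negative.
\end{proof}

\end{document}
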